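# Cross-Domain Imitation under an Unknown Homomorphism: A Generic Noisy Source with $S$ States Cuts the Demonstration Cost from $N$ to $O(N/S)$

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-supervised cross-domain imitation learning (CDIL) tries to replace target demonstrations by a source domain and cheap imperfect data. We study how many demonstrations this saves in finite MDPs. A known source with $S$ states is the image of an $N$-state target under an unknown state-action homomorphism, and the target expert follows the source expert. Behavior cloning needs order $N/\varepsilon$ demonstrations for error $\varepsilon$ in the worst case. Call a source *noisy* if the transitions possible under all actions form a strongly connected graph with out-degrees at least two. We prove that, for almost every noisy source and **every** such target, $O(N/(S\varepsilon))$ demonstrations suffice, given enough imperfect data. With exact rational dynamics and a source that is generic to polynomially many bits, the learner runs in polynomial time.

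For a large random dense source, a deterministic expert, bijective action maps and $N/S$ above a constant, we also find the minimax cost. It is $\tilde\Theta(N/(S\varepsilon))$ with logarithmically many imperfect transitions per state-action pair, where our learner uses exhaustive search. It is $\Theta(N/\varepsilon)$ when a fixed design has at most one transition per eight pairs.

## 1 Introduction

Imitating an arbitrary expert in an MDP with $N$ states takes a number of demonstrations linear in $N$, even if the dynamics are known (Rajaraman et al., 2020). CDIL aims to avoid this cost by borrowing an expert from another domain. The obstacle is that the correspondence between the two domains is unknown.

Proxy tasks can supply the correspondence (Kim et al., 2020). Unsupervised alignment recovers it at best up to symmetry (Fickinger et al., 2022). Chu et al. (2026) introduced the semi-supervised setting, in which a few target demonstrations are combined with imperfect target data. Their algorithm, AdaptDICE, performs well with very few labels. Its guarantee concerns the optimization error of a density ratio, and leaves the error of the transferred ratio as a term in the bound. This leaves open the question behind the setting: *how many target demonstrations does a source domain save?*

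Counting suggests that it saves none. There are $S^N$ state maps into a source with $S$ states, so the map appears as hard to learn as the policy. Imperfect data cannot always identify the map either, since a target may have exponentially many exact correspondences with the same source.

We show that the saving is nevertheless a factor of order $S$. Throughout, both MDPs are finite, the source is known, and an unknown homomorphism carries the target expert to the source expert.

- **Generic sources.** For almost every noisy source, the homomorphisms from any $N$-state target span a linear space of dimension less than $2N/S$. With known target dynamics, $n$ demonstrations then give expected error below $2N/(Sn)$, for every horizon and number of actions. Finite imperfect data approach this bound uniformly over targets. With exact rational inputs and a quantitatively generic source, lattice reduction makes the learner polynomial-time (Theorem 1).

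- **Few transitions and inexact correspondence.** For sources with separated transition laws, we give an explicit finite-sample bound that tolerates an approximate homomorphism. For a large random dense source, logarithmically many transitions per pair shrink the $S^N$ state maps to a list of size $\exp(\tilde O(N/S))$. This learner is not computationally efficient (Theorem 2).

- **Matching lower bounds.** Suppose the expert is deterministic, the source's transition probabilities are within a constant factor of each other, and $N/S$ exceeds a constant. Then the factor $S$ cannot be improved. The saving also disappears if imperfect data are too scarce, or if the source is degenerate (Theorem 3).

The ratio $N/S$ is the average number of target states per source state. If the target adds a limb to the source robot, the bound depends on the number of configurations of that limb and not on the size of the robot. It needs no identifiability, mixing or spectral condition on the target, and no restricted class of maps.

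## 2 Preliminaries

### 2.1 Cross-Domain Imitation Learning

The source has $S$ states, $B$ actions, kernel $P_{\rm src}$ and initial law $\mu_{\rm src}$. We write $x,y$ for its states and $z=(x,b)$ for its state-action pairs. The target has $N$ states, $A$ actions, kernel $P_{\rm tar}$ and initial law $\mu_{\rm tar}$. An episode ends after each step with probability $1-\gamma$, where $\gamma\in[0,1)$.

As in Chu et al. (2026), a correspondence is a map $\Phi(s,a)=(G(s),H(s,a))$ from target pairs to source pairs. It is an **$\eta$-homomorphism** if
$$
\mathrm{TV}\big(G_\#P_{\rm tar}(\cdot|s,a),\,P_{\rm src}(\cdot|\Phi(s,a))\big)\le\eta\qquad\text{for all }(s,a),
$$
where $G_\#$ denotes pushforward. A **homomorphism** has $\eta=0$; this is the transition condition of Ravindran and Barto (2001). Both $G$ and $H$ may be many-to-one, and the action map may vary arbitrarily with the state.

We write $\mathbf 1$ for an all-ones vector and $e_y$ for a coordinate vector. Tildes hide logarithmic factors.

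### 2.2 Conditions on the Source

**Noisy sources.** Let $\Gamma(x)=\{y:P_{\rm src}(y|x,b)>0\text{ for all }b\}$. The source is *noisy* if every $\Gamma(x)$ has at least two elements and the digraph with edges $x\to y$, $y\in\Gamma(x)$, is strongly connected. One example is a connected gridworld in which every action may stay put or slip to any adjacent cell.

Take the finest partition of the source states in which each $\Gamma(x)$ lies within one class, and let $c$ be the number of classes. For a noisy source every state lies in some $\Gamma(x)$, so $c\le S/2$. If also $x\in\Gamma(x)$ for all $x$, then $c=1$. Put
$$
K=\Big\lfloor\frac{N-1}{S-c}\Big\rfloor<\frac{2N}{S}.
$$

**Generic sources.** The source is *$h$-generic* if the following holds. Whenever integers $q(z,y)$ with $|q(z,y)|\le h$ make $\sum_{z,y}q(z,y)P_{\rm src}(y|z)$ an integer, each $q(z,\cdot)$ is constant on the support of $P_{\rm src}(\cdot|z)$. It is *generic* if this holds for every $h$.

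Fix the supports. Each violating relation confines the kernel to a proper affine subspace, so almost every kernel is generic. For a quantitative version, regard all but one of the positive entries of each row as free. Suppose the free entries are independent and each takes any given value with probability at most $2^{-\beta}$. By a union bound over relations, the source fails to be $h$-generic with probability at most
$$
(2h+1)^{S^2B}(2hSB+1)\,2^{-\beta}.\tag{1}
$$

**Separated sources.** The source is *$(\Delta,\kappa)$-separated*, with $\Delta>0$, if for all $z\ne z'$ there is a set of states $T_{zz'}=T_{z'z}$ such that
$$
|P_{\rm src}(T_{zz'}|z)-P_{\rm src}(T_{zz'}|z')|\ge\Delta,\qquad P_{\rm src}(y|z),\,P_{\rm src}(y|z')\le\kappa\ \ \text{for }y\in T_{zz'}.
$$

## 3 Methodology

### 3.1 Semi-Supervised CDIL

The learner has the following information.

- **Source domain.** It knows $P_{\rm src}$ and a set $Z^{\rm E}$ of expert pairs. This may be the graph of a deterministic expert, or the set of all optimal pairs.

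- **Target domain.** The true correspondence $\Phi^*=(G^*,H^*)$ is unknown. The target expert $\pi^{\rm E}$ is a stationary policy that only plays actions with $\Phi^*(s,a)\in Z^{\rm E}$. The learner knows $\mu_{\rm tar}$ and receives $n\ge1$ independent expert episodes, which are not paired with source episodes. Its imperfect data are $L$ independent next states from every pair $(s,a)$, independent of the episodes. The case $L=\infty$ means that $P_{\rm tar}$ is known.

Let $\ell_\Phi(\pi)$ be the probability that an episode of $\pi$ contains a pair with $\Phi(s,a)\notin Z^{\rm E}$. The **imitation error** is $\ell(\pi)=\ell_{\Phi^*}(\pi)$.

To interpret it, suppose that $\Phi^*$ is a homomorphism, $G^*_\#\mu_{\rm tar}=\mu_{\rm src}$, and the source expert is deterministic. A mapped episode that stays in $Z^{\rm E}$ is at most as likely under $\pi$ as under the source expert. Hence $\ell(\pi)$ is the total variation distance between these two episode laws.

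In the **single-action case**, every target state has exactly one action with $\Phi^*(s,a)\in Z^{\rm E}$. This holds if the source expert is deterministic and each $H^*(s,\cdot)$ is a bijection. Behavior cloning then has expected error at most $N/(n+1)$, because among $n+1$ episodes at most $N$ contain a state that the others miss.

### 3.2 Proposed Algorithms

Encode $\Phi$ by the indicator matrices $X_\Phi(s,x)=\mathbb I[G(s)=x]$ and $Y_\Phi((s,a),z)=\mathbb I[\Phi(s,a)=z]$. Regard each kernel as a matrix with one row per state-action pair. Every homomorphism belongs to the lattice $\Lambda$ of integer matrix pairs $(X,Y)$ satisfying
$$
P_{\rm tar}X=YP_{\rm src},\qquad \sum_bY((s,a),(x,b))=X(s,x)\quad\text{for all }s,a,x.\tag{2}
$$
Let $\chi$ be the indicator vector of $Z^{\rm E}$. A demonstrated pair gives the linear equation $(Y_{\Phi^*}\chi)(s,a)=1$. The first algorithm uses these equations without choosing a correspondence.

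**Algorithm 1 (SpanClone).**

1. From $P_{\rm tar}$, form a linear space $\mathcal V$ containing $Y_\Phi$ for every homomorphism $\Phi$. By default, take their span.
2. Keep the $Y\in\mathcal V$ with $Y\mathbf 1=\mathbf 1$ and with $(Y\chi)(s,a)=1$ at every demonstrated pair.
3. Let $\mathcal C$ be the set of pairs at which $(Y\chi)(s,a)=1$ for every remaining $Y$.
4. Return a policy minimizing the probability that an episode contains a pair outside $\mathcal C$.

The second algorithm is for a $(\Delta,\kappa)$-separated source and finite $L$.

**Algorithm 2 (ListClone).**

1. Put $\theta=\kappa+4/(\Delta L)$. Let $\hat P(s'|s,a)$ be the minimum of $\theta$ and the empirical frequency of $s'$ after $(s,a)$.
2. Let $\mathcal F$ be the list of all $\Phi=(G,H)$ such that, for every $(s,a)$, with $z=\Phi(s,a)$, and every $z'\ne z$,
$$
\big|\hat P(G^{-1}T_{zz'}|s,a)-P_{\rm src}(T_{zz'}|z)\big|\le\Delta/4.\tag{3}
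$$
3. Discard each $\Phi$ that sends a demonstrated pair outside $Z^{\rm E}$.
4. In the single-action case, choose a survivor that has exactly one expert action at each state, and play those actions. Otherwise, return a stationary policy minimizing the maximum of $\ell_\Phi(\pi)$ over survivors, evaluated under the unclipped empirical kernel.

### 3.3 Sample Complexity Analysis

The proofs of the next two theorems are in Appendices B and C.

**Theorem 1** [Generic sources]. *Let the source be noisy and let $\Phi^*$ be a homomorphism.*

*(a) If the source is generic, the matrices $Y_\Phi$ of all homomorphisms span a space of dimension at most $K$. With $L=\infty$, SpanClone satisfies*
$$
\mathbb E\,\ell(\hat\pi)\le\frac{K-1}{n+1}<\frac{2N}{Sn}.\tag{4}
$$

*(b) If the source is generic, then for every $\varepsilon>0$ there is a finite $L_0$ such that (4) holds up to an additive $\varepsilon$ for a learner with $L\ge L_0$. The number $L_0$ depends only on the source and on $N,A,\gamma,\varepsilon$.*

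*(c) Put $D=NS+NASB$ and $h=(N+1)!\,2^{D(N+1)}$. If $P_{\rm src}$, $P_{\rm tar}$ and $\gamma$ are given exactly as rationals and the source is $h$-generic, then (4) is attained in time polynomial in the input length.*

**Remark.** By (1), polynomially many random bits per free entry give the genericity required in (c). Part (a) also covers the quantities that AdaptDICE transfers. Its density ratio $w_{\rm src}(G(s),H(s,a))$ is the vector $Y_\Phi w_{\rm src}$. As $\Phi$ ranges over homomorphisms, this vector stays in a known space of dimension at most $K$.

**Remark.** Deciding whether some homomorphism also matches the initial laws is NP-hard, for every two-state source with uniform initial law. Given positive integers $w_i$, take disjoint copies of the product of the source with itself, with both coordinates driven by the same action. Put initial mass proportional to $w_i$ on the state $(1,2)$ of copy $i$. Either projection can be used in each copy. So the required homomorphism exists exactly when the $w_i$ split into two parts of equal sum. SpanClone avoids this search.

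**Theorem 2** [Finite data and approximate correspondence]. *Let the source be $(\Delta,\kappa)$-separated, with largest transition probability $p_{\max}$. Let $\Phi^*$ be a $(\Delta/16)$-homomorphism, let $\delta\in(0,1)$, and suppose*
$$
L\ge32\Delta^{-2}\log(16NAS^4B^2/\delta).
$$
*Define*
$$
W=\sum_{s'}\min\Big\{p_{\max},\ \theta,\ \max_{s,a}P_{\rm tar}(s'|s,a)\Big\}\le N\min\{p_{\max},\theta\},
$$
$$
k=\big\lceil768\,W\Delta^{-2}\log(4NS^2B^2)\big\rceil,\qquad \varepsilon_n=\frac{k\log S+\log(8/\delta)}{n}.
$$
*With probability at least $1-\delta$, we have $\Phi^*\in\mathcal F$ and $|\mathcal F|\le2S^k$, and ListClone satisfies*

- *$\ell(\hat\pi)\le\varepsilon_n$ in the single-action case;*
- *$\ell(\hat\pi)\le\varepsilon_n+\dfrac{2}{1-\gamma}\sqrt{\dfrac{N\log2+\log(4NA/\delta)}{2L}}$ in general.*

**Remark.** When $\Delta$ is constant and $p_{\max}=O(1/S)$, the requirement on $L$ is logarithmic. Each transition law is spread over $\Omega(S)$ states, so the learner sees only a small part of any of them. It still reduces the logarithm of the number of candidate maps to $\tilde O(N/S)$.

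### 3.4 Lower Bounds and the Minimax Rate

The following results are proved in Appendix D.

**Theorem 3** [Lower bounds]. *Let the source expert be deterministic and let $A=B\ge2$. Consider the worst-case expected error of any learner, over $N$-state targets and homomorphisms that have bijective action maps and match the initial laws.*

*(a) Suppose all source transition probabilities are within a factor $\rho$ of each other. There is a constant $C_\rho$ such that, for $N\ge2C_\rho S$, the error is at least*
$$
\frac1{8e}\min\Big\{1,\frac{N}{2C_\rho Sn}\Big\},
$$
*even if $P_{\rm tar}$ is known. For an arbitrary source, the same holds with $C_\rho S$ replaced by $S^2$.*

*(b) Let the source be arbitrary and $N\ge4S$. Suppose the imperfect data consist of at most $NA/8$ transitions in total, from pairs fixed in advance. Then the error is at least $N/(12e(n+N))$.*

*(c) If all rows of $P_{\rm src}$ are equal and $N\ge4S$, the bound in (b) holds even if $P_{\rm tar}$ is known.*

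Part (c) shows that genericity cannot simply be dropped from Theorem 1.

To combine the bounds, take any kernel $P_0$ on $S\ge2$ states and any $\sigma\in(0,1]$. The **$\sigma$-smoothed source** is
$$
P_{\rm src}(y|z)=(1-\sigma)P_0(y|z)+\sigma\frac{\zeta_{zy}}{\sum_{y'}\zeta_{zy'}},
$$
where the $\zeta_{zy}$ are independent and uniform on $[1,2]$. It is noisy with $c=1$, and almost surely generic. We call the case $\sigma=1$ a **random dense source**.

**Corollary 4.** *With probability at least $1-3S^2B^2e^{-S/800}$ over the $\sigma$-smoothed source, the following hold for all targets simultaneously.*

*(a) Suppose $N\ge S$, $\Phi^*$ is a $(\sigma/960)$-homomorphism, and we are in the single-action case. Then $L=\tilde O(S/\sigma+1/\sigma^2)$ suffices for expected error $\tilde O(N/(\sigma^2Sn))$.*

*(b) Suppose $\sigma=1$ and $N\ge CS$, for a sufficiently large absolute constant $C$. In the setting of Theorem 3, the minimax expected error is as follows.*

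| Imperfect data | Minimax error |
|---|---|
| At most $NA/8$ transitions, from fixed pairs | $\Theta(\min\{1,N/n\})$ |
| $L\ge C\log(NBn)$ transitions per pair | $\tilde\Theta(\min\{1,N/(Sn)\})$ |
| Known dynamics | $\Theta(\min\{1,N/(Sn)\})$ |

## 4 Related Work

**Single-Domain Imitation Learning.** Rajaraman et al. (2020) establish the linear dependence on the number of states. Foster et al. (2024) give horizon-free bounds in terms of the log-cardinality of a policy class. Applied to all correspondences, such bounds remain at least linear in $N$. Pessimistic planning from offline data, which appears in the last step of both algorithms, is standard; see Chang et al. (2021).

**Transfer under an Unknown Correspondence.** Kim et al. (2020) formulate alignment through MDP reductions and learn it from proxy tasks. The closest theoretical work is Zweig and Bruna (2020). They treat bijective state maps with shared actions, using state-only demonstrations and a spectral condition that makes the map unique. Mahajan et al. (2026) analyze linear maps between feature spaces, again with shared actions. Chen et al. (2026) allow different action spaces, use target rewards, and bound suboptimality through a cross-domain Bellman error. Here the map is many-to-one, the action relabeling depends on the state, and the map need not be identifiable. To our knowledge, the $N/S$ bound is new.

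**Techniques.** Equation (2) extends the lumpability equation of Kemeny and Snell (1960), whose spectral form is studied by Jacobi and Görnerup (2007). Treating a correspondence as a linear operator is also the idea of functional maps (Ovsjanikov et al., 2012). Steps 2 and 3 of SpanClone are a closure algorithm in the sense of Helmbold et al. (1992), analyzed by the usual leave-one-out argument. Hsu et al. (2017) use lattice reduction for noiseless regression with unknown correspondences. The tests (3) are of Scheffé type (Devroye and Lugosi, 2001). Lemma 3 is Maurey's empirical method (Pisier, 1981), used much as Babai (1980) uses small distinguishing sets. The main new steps are the dimension bound of Lemma 1 and the proof that all maps passing (3) form a packing.

## 5 Conclusion

For finite domains related by a homomorphism that preserves the expert, a generic noisy source divides the worst-case demonstration cost by at least a constant multiple of its number of states. For a large random dense source and bijective action maps, this factor is optimal once $N/S$ exceeds a constant. Logarithmically many imperfect transitions per pair achieve it up to logarithms.

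The upper bounds require data from every target pair. Theorem 1(b) gives no polynomial bound on $L_0$, and Theorem 1(c) needs exact dynamics. Theorem 2 tolerates noise, but it uses exhaustive search and gives no substantial saving when $\Delta$ is small or the transitions are concentrated on a few states. Whether $\tilde O(N/(S\varepsilon))$ demonstrations suffice with both polynomial time and polynomially many imperfect transitions remains open.

# Appendices

## A Supporting Lemmas

**Lemma 1** (Dimension bound). *Let $P_{\rm tar}$ be any kernel on $N$ states. Let $(X_i,Y_i)$, $i\le k$, be linearly independent elements of $\Lambda$, with entries at most $M\ge1$ in absolute value. If the source is noisy and $h$-generic for $h=(N+1)!\,M^{N+1}$, then $k\le K$.*

*Proof.* We first show how a relation among columns of the $X_i$ gives a relation among the $Y_i$. Suppose $g_1,\dots,g_k\in\mathbb Z^S$ satisfy
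$$
\sum_i\|g_i\|_1\le h/M,\qquad\sum_iX_ig_i=t\mathbf 1\ \text{ for some }t\in\mathbb Z.\tag{5}
$$
Multiplying by $P_{\rm tar}$ and using (2) gives $\sum_iY_iP_{\rm src}g_i=t\mathbf 1$. Row $(s,a)$ of this identity reads
$$
\sum_{z,y}q(z,y)P_{\rm src}(y|z)=t,\qquad q(z,y)=\sum_iY_i((s,a),z)\,g_i(y).
$$
These coefficients are integers bounded by $h$, so each $q(z,\cdot)$ is constant on the support of $P_{\rm src}(\cdot|z)$. Since $(s,a)$ was arbitrary,
$$
\sum_i\big(g_i(y)-g_i(y')\big)Y_ie_z=0\quad\text{for all }z\text{ and all }y,y'\in\operatorname{supp}P_{\rm src}(\cdot|z).\tag{6}
$$

Now suppose $k>K$, so that $k(S-c)\ge N$. Choose a representative of each of the $c$ classes. The vector $\mathbf 1$ and the columns $X_ie_y$, with $y$ not a representative, are at least $N+1$ vectors in $\mathbb Z^N$. By Cramer's rule, any $N+1$ of them satisfy a nontrivial integer relation with coefficients bounded by $N!\,M^N$. Since $\mathbf 1\ne0$, we obtain $f_1,\dots,f_k\in\mathbb Z^S$ that satisfy (5), vanish at the representatives, and are not all zero.

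Fix $x$ and distinct $y,y'\in\Gamma(x)$. Put $\alpha_i=f_i(y)-f_i(y')$ and $(X,Y)=\sum_i\alpha_i(X_i,Y_i)$. Note that $\sum_i|\alpha_i|\le h/M$. By (6), $Ye_{(x,b)}=0$ for every $b$. The second equation in (2) then gives $Xe_x=0$.

A zero column of $X$ forces further zero columns. If $Xe_v=0$, then $g_i=\alpha_ie_v$ satisfies (5) with $t=0$. Every source row has at least two states in its support, so (6) gives
$$
Ye_z=0\quad\text{whenever }P_{\rm src}(v|z)>0.\tag{7}
$$
In particular, (2) gives $Xe_u=0$ whenever $v\in\Gamma(u)$. Strong connectivity now yields $X=0$, and (7) yields $Y=0$. By linear independence, all $\alpha_i$ vanish.

Thus each $f_i$ is constant on every $\Gamma(x)$, and hence on every class. It vanishes at the representatives, so it is zero. This is a contradiction. ∎

**Lemma 2** (Model error). *With probability at least $1-NA\,2^Ne^{-2L\xi^2}$, every row of the unclipped empirical kernel is within $\xi$ of the true row in total variation. On this event, the empirical and true episode laws of every policy are within $\xi/(1-\gamma)$.*

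*Proof.* Apply Hoeffding's inequality to each pair and each subset of states. For the second claim, couple the two episodes step by step. Each transition breaks the coupling with probability at most $\xi$, and the expected number of transitions is at most $1/(1-\gamma)$. ∎

**Lemma 3** (Packing bound). *Let $u_1,\dots,u_N$ be subprobability vectors on the target states, each bounded entrywise by a vector $w$ of total mass $W>0$. Let $\mathcal T$ be a family of at most $J$ sets of source states, and let $t\in(0,1]$. Suppose that any two distinct maps $G,G'$ in a family $\mathcal G$ satisfy*
$$
|u_s(G^{-1}T)-u_s(G'^{-1}T)|>2t\quad\text{for some }s\text{ and some }T\in\mathcal T.
$$
*Then $|\mathcal G|\le2S^k$, where $k=\lceil3Wt^{-2}\log(4NJ)\rceil$.*

*Proof.* Draw $s_1,\dots,s_k$ independently from $w/W$. Estimate $u_s(G^{-1}T)$ by
$$
\frac1k\sum_{j=1}^kW\,\frac{u_s(s_j)}{w(s_j)}\,\mathbb I[G(s_j)\in T].
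$$
Each summand is unbiased, lies in $[0,W]$, and has variance at most $W$. By Bernstein's inequality, the error exceeds $t$ with probability at most $2e^{-kt^2/(3W)}\le1/(2NJ)$.

For each $G$, all the estimates are therefore accurate with probability at least $1/2$. Some fixed sequence $s_1,\dots,s_k$ is then accurate for at least half of $\mathcal G$. Two maps in this half cannot agree on the sequence, because their estimates would coincide. There are at most $S^k$ restrictions to the sequence. ∎

**Lemma 4** (Sparse couplings). *Suppose all source transition probabilities are within a factor $\rho$ of each other. There is a set $R$ of at most $C_\rho S$ ordered pairs of source states, containing the diagonal, such that any two rows of $P_{\rm src}$ have a coupling supported on $R$.*

*Proof.* Constant-degree expander multigraphs exist on every number of vertices (see Hoory et al., 2006). Taking a power gives a $d$-regular multigraph on the source states whose nontrivial eigenvalues are at most $d/\rho$ in absolute value, with $d$ bounded in terms of $\rho$. Let $R$ consist of its ordered adjacent pairs and the diagonal. By the expander mixing lemma, the number of edges from $U$ to $V$ is at least
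$$
\frac{d\sqrt{|U||V|}}{S}\Big(\sqrt{|U||V|}-\rho^{-1}\sqrt{(S-|U|)(S-|V|)}\Big).\tag{8}
$$

By max-flow min-cut, rows $p,q$ have a coupling on $R$ provided $R$ meets $U\times V$ whenever $p(U)+q(V)>1$. That inequality gives $p(U)>q(V^c)$ and $q(V)>p(U^c)$. Hence $\rho|U|>S-|V|$ and $\rho|V|>S-|U|$, so (8) is positive. ∎

## B Proof of Theorem 1

**Part (a).** Apply Lemma 1 with $M=1$ to homomorphisms whose matrices $Y_\Phi$ are linearly independent. This gives the dimension bound.

We prove (4) for any space $\mathcal V$ that contains $Y_{\Phi^*}$, has dimension at most $K$, and is independent of the demonstrations. The affine space $\mathcal U=\{Y\in\mathcal V:Y\mathbf 1=\mathbf 1\}$ omits zero, so its dimension is at most $K-1$. An expert episode $\tau$ defines the affine subspace
$$
\mathcal U_\tau=\{Y\in\mathcal U:(Y\chi)(s,a)=1\text{ for all }(s,a)\in\tau\},
$$
which contains $Y_{\Phi^*}$. Hence $\Phi^*$ maps every pair in $\mathcal C$ into $Z^{\rm E}$, and
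$$
\ell(\hat\pi)\le\Pr_{\hat\pi}(\text{leave }\mathcal C)\le\Pr_{\pi^{\rm E}}(\text{leave }\mathcal C).\tag{9}
$$

Add an independent expert episode $\tau_{n+1}$. Call an index $i\le n+1$ *essential* if $\bigcap_{j\ne i}\mathcal U_{\tau_j}\not\subseteq\mathcal U_{\tau_i}$. The new episode leaves $\mathcal C$ exactly when $n+1$ is essential.

Starting from $\mathcal U$, intersect the $n+1$ subspaces in order, and retain those that lower the dimension. At most $K-1$ are retained, and their intersection is the full intersection. Every essential index must therefore be retained. By exchangeability, $n+1$ is essential with probability at most $(K-1)/(n+1)$. This proves (4).

**Part (b).** For a target kernel $Q$, let $\eta(\Phi,Q)$ be the least $\eta$ for which $\Phi$ is an $\eta$-homomorphism from $Q$. Consider any family of maps whose matrices $Y_\Phi$ span more than $K$ dimensions. The maximum of $\eta(\Phi,Q)$ over this family is continuous in $Q$, and is positive for every $Q$ by Lemma 1.

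The set of kernels is compact, and there are finitely many families. So there is $\eta_0>0$, depending only on the source, $N$ and $A$, such that the $\eta_0$-homomorphisms from *any* kernel span at most $K$ dimensions.

Let $\mathcal V$ be the span for the $\eta_0$-homomorphisms from the empirical kernel, and plan in that kernel. Put $\xi=\min\{\eta_0,\varepsilon(1-\gamma)/4\}$. Choose $L_0$ so that the event of Lemma 2 fails with probability at most $\varepsilon/2$. On that event, $Y_{\Phi^*}\in\mathcal V$, and the second inequality in (9) loses at most $2\xi/(1-\gamma)\le\varepsilon/2$. The argument of (a) completes the proof.

**Part (c).** The lattice $\Lambda\subseteq\mathbb Z^D$ is the integer kernel of a rational matrix, so a basis can be computed in polynomial time (Kannan and Bachem, 1979). The algorithm of Lenstra et al. (1982) converts it, in polynomial time, into a basis $v_1,\dots,v_r$ whose Gram–Schmidt vectors $v_i^*$ satisfy
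$$
\|v_j\|^2\le2^{i-1}\|v_i^*\|^2\qquad(j\le i).
$$

A lattice vector whose last nonzero coefficient has index $i$ has norm at least $\|v_i^*\|$. Every homomorphism has squared norm $N+NA\le D$. Hence there is a largest index $k$ with $\|v_k^*\|^2\le D$, and all homomorphisms lie in the span of $v_1,\dots,v_k$.

These $k$ vectors have squared norm at most $2^DD\le4^D$. Lemma 1 with $M=2^D$ gives $k\le K$. Take $\mathcal V$ to be the span of their $Y$-components. The proof of (a) then gives (4).

Steps 2 and 3 of SpanClone are rational linear algebra. Step 4 is a discounted MDP in which a pair outside $\mathcal C$ costs one and ends the episode. Linear programming solves it in polynomial time. ∎

## C Proof of Theorem 2

Write $\eta=\Delta/16$, and let $\mathcal T$ be the family of sets $T_{zz'}$, so that $|\mathcal T|\le S^2B^2$. Let $\bar P=\mathbb E\hat P$. Then $\bar P(s'|s,a)=\psi(P_{\rm tar}(s'|s,a))$, where
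$$
\psi(p)=\mathbb E\min\{\mathrm{Bin}(L,p)/L,\ \theta\}.
$$
A monotone coupling of binomials shows that $\psi$ is nondecreasing and 1-Lipschitz. Also $\psi(p)\le\min\{p,\theta\}$. The inequality $(v-r)_+\le v^2/(4r)$, valid for $r>0$, gives
$$
p-\psi(p)\le\frac{p/L}{4(\theta-p)}\le\frac{\Delta p}{16}\qquad\text{for }p\le\kappa.\tag{10}
$$

**Step 1: the true map is listed.** Fix $(s,a)$. Put $z=\Phi^*(s,a)$ and $P=P_{\rm tar}(\cdot|s,a)$. On each fiber $G^{*-1}(y)$ whose $P$-mass exceeds $P_{\rm src}(y|z)$, scale $P$ down to that mass. The resulting subprobability vector $P'$ satisfies
$$
P'\le P,\qquad\|P-P'\|_1\le\eta,\qquad P'(s')\le P_{\rm src}(G^*(s')|z).\tag{11}
$$

For $T=T_{zz'}$, all entries of $P'$ on $G^{*-1}T$ are at most $\kappa$. By (10), (11) and the monotonicity of $\psi$,
$$
P_{\rm src}(T|z)-\eta-\Delta/16\le\bar P(G^{*-1}T|s,a)\le P_{\rm src}(T|z)+\eta.
$$
So the bias is at most $\Delta/8$.

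Changing one sample changes $\hat P(G^{*-1}T|s,a)$ by at most $1/L$. By McDiarmid's inequality, it deviates from its mean by more than $\Delta/8$ with probability at most $2e^{-L\Delta^2/32}$. A union bound over at most $NASB$ tests gives $\Phi^*\in\mathcal F$, except with probability $\delta/8$.

**Step 2: the listed maps form a packing.** Fix an action $a_0$. A *pattern* consists of a nonempty set $I$ of target states and two maps from $I$ to the source states. Distinct maps $G,G'$ define a pattern through their restrictions to $I=\{s:G(s)\ne G'(s)\}$. The function
$$
g_T(s')=\mathbb I[G(s')\in T]-\mathbb I[G'(s')\in T]
$$
vanishes outside $I$ and depends only on $T$ and the pattern.

Call $s$ *bad* for a pattern if, for some $T\in\mathcal T$,
$$
\Big|\sum_{s'}\big(\hat P-\bar P\big)(s'|s,a_0)\,g_T(s')\Big|>\Delta/4.
$$
One sample changes this sum by at most $2/L$. So $s$ is bad with probability at most $q=2S^2B^2e^{-L\Delta^2/32}$, and for a fixed pattern these events are independent over $s$.

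There are at most $(NS^2)^r$ patterns with $|I|=r$, and $NS^2q\le\delta/8$. The probability that some pattern has every state of its set $I$ bad is therefore at most
$$
\sum_{r\ge1}(NS^2q)^r\le\delta/4.
$$
Exclude this event.

Take $\Phi,\Phi'\in\mathcal F$ with $G\ne G'$, and choose $s\in I$ that is not bad for their pattern. The pairs $z=\Phi(s,a_0)$ and $z'=\Phi'(s,a_0)$ differ. For $T=T_{zz'}$, separation and (3) give $|\sum_{s'}\hat P(s'|s,a_0)g_T(s')|\ge\Delta/2$. The same sum with $\bar P$ is then at least $\Delta/4$ in absolute value.

For each $s$, define $u_s(s')=\psi(P'(s'))$, where $P'$ is the vector of (11) for $(s,a_0)$. Since $\psi$ is 1-Lipschitz, $\|u_s-\bar P(\cdot|s,a_0)\|_1\le\eta$. Thus, for the $s$ and $T$ just chosen,
$$
|u_s(G^{-1}T)-u_s(G'^{-1}T)|\ge3\Delta/16.
$$

**Step 3: the list is short.** By (11), $u_s(s')$ is at most the summand for $s'$ in the definition of $W$. Lemma 3 with $t=\Delta/16$ and $J=S^2B^2$ shows that at most $2S^k$ state maps occur in $\mathcal F$.

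Each state map occurs with only one action map. Otherwise two distinct pairs $z,z'$ would satisfy (3) at the same $(s,a)$ with the same $G$ and $T_{zz'}$, which would give $\Delta\le\Delta/2$. Hence $|\mathcal F|\le2S^k$.

**Step 4: imitation.** Condition on the imperfect data. A map with $\ell_\Phi(\pi^{\rm E})>\varepsilon_n$ survives the demonstrations with probability at most $e^{-n\varepsilon_n}$. Except with probability $\delta/4$, every survivor therefore has $\ell_\Phi(\pi^{\rm E})\le\varepsilon_n$. The true map survives.

In the single-action case, let $\Phi$ be the chosen survivor. Both $\hat\pi$ and $\pi^{\rm E}$ are deterministic. Run them together until they reach a state where they disagree. The probability of reaching such a state equals both $\ell_{\Phi^*}(\hat\pi)$ and $\ell_\Phi(\pi^{\rm E})$, so it is at most $\varepsilon_n$.

In general, apply Lemma 2 with $\xi^2=(N\log2+\log(4NA/\delta))/(2L)$, which fails with probability at most $\delta/4$. Write $\hat\ell_\Phi$ for the error under the empirical kernel, and take maxima over survivors. Then
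$$
\ell(\hat\pi)\le\max_\Phi\hat\ell_\Phi(\hat\pi)+\frac{\xi}{1-\gamma}\le\max_\Phi\hat\ell_\Phi(\pi^{\rm E})+\frac{\xi}{1-\gamma}\le\varepsilon_n+\frac{2\xi}{1-\gamma}.
$$
The failure probabilities sum to less than $\delta$. ∎

## D Proofs of Theorem 3 and Corollary 4

Identify both action sets with $\mathbb Z/B\mathbb Z$, and let $\pi_{\rm src}$ be the source expert. Each construction is padded to $N$ states by unreachable copies of an existing state. We count only errors on the first action of an episode.

**Proof of Theorem 3(a).** Take $R$ from Lemma 4. For an arbitrary source, take all $S^2$ pairs instead. Let $k=\lfloor N/|R|\rfloor\ge2$. The target has states $(i,x,y)$, with block index $i\le k$ and $(x,y)\in R$. Action $a$ leads to $(i,x',y')$, where $(x',y')$ follows a coupling of $P_{\rm src}(\cdot|x,a)$ and $P_{\rm src}(\cdot|y,a+1)$ supported on $R$.

Give $(i,x,x)$ initial mass $\omega_i\mu_{\rm src}(x)$, where $\omega_i=1/(n+k)$ for $i<k$ and $\omega_k$ is the remaining mass. For $v\in\{0,1\}^k$, define
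$$
\Phi_v((i,x,y),a)=\begin{cases}(x,a)&\text{if }v_i=0,\\(y,a+1)&\text{if }v_i=1.\end{cases}
$$
All these maps are homomorphisms from the same target. They match the initial laws and have bijective action maps. Under $\Phi_v$, the expert action at $(i,x,x)$ is $\pi_{\rm src}(x)-v_i$.

Draw $v$ uniformly. If no demonstration starts in block $i$, then $v_i$ remains uniform given the learner's information. Its first action in that block is then wrong with probability at least $1/2$. The expected error is at least
$$
\frac{k-1}{2(n+k)}\Big(1-\frac1{n+k}\Big)^n\ge\frac{k-1}{2e(n+k)}\ge\frac1{8e}\min\{1,k/n\}.
$$
Finally, $k\ge N/(2|R|)$. ∎

**Proof of Theorem 3(b) and (c).** Start with one exact copy of the source, called the core. For each $x$, add $\lfloor(N-S)\mu_{\rm src}(x)\rfloor$ *entry states* mapped to $x$. There are at least $N-2S\ge N/2$ entry states. Give each of them initial mass $1/(n+N)$. The entry states over $x$ have total mass at most $\mu_{\rm src}(x)$, and the remainder goes to the core state $x$.

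At each entry state $s$, let $H^*(s,\cdot)$ be an independent uniform permutation. Action $a$ moves into the core according to $P_{\rm src}(\cdot|\Phi^*(s,a))$. No transition leads to an entry state.

With at most $NA/8$ transitions, at most $N/4$ states have $A/2$ or more sampled actions. So at least $N/4$ entry states have a number $u>A/2$ of unsampled actions.

Consider such a state and suppose no demonstration starts there. Reveal its permutation on the sampled actions. With probability $u/A$ the expert action is unsampled, and it is then uniform among the $u$ unsampled actions. The learner errs with probability at least $(u-1)/A\ge1/3$. The expected error is at least
$$
\frac N4\cdot\frac1{n+N}\cdot\Big(1-\frac1{n+N}\Big)^n\cdot\frac13\ge\frac{N}{12e(n+N)}.
$$

If all source rows are equal, $P_{\rm tar}$ does not depend on the permutations. The same argument applies with $u=A$, which proves (c). ∎

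**Proof of Corollary 4.** We show that the source is $(\sigma/60,4/S)$-separated with the stated probability.

Let $\tilde P$ be defined like $P_{\rm src}$, but with each normalizer $\sum_y\zeta_{zy}$ replaced by $3S/2$. By Hoeffding's inequality, a given normalizer is within $S/40$ of $3S/2$, except with probability $2e^{-S/800}$. In that case $\|P_{\rm src}(\cdot|z)-\tilde P(\cdot|z)\|_1\le\sigma/60$.

Fix $z\ne z'$ and put $U=\{y:P_0(y|z)+P_0(y|z')\le4/S\}$. Then $|U|\ge S/2$, and both rows of $P_{\rm src}$ are at most $4/S$ on $U$. Conditionally on row $z'$, there are constants $r_y$ with
$$
|\tilde P(y|z)-\tilde P(y|z')|=\frac{2\sigma}{3S}\,|\zeta_{zy}-r_y|.
$$
The variables $\min\{1,|\zeta_{zy}-r_y|\}$ are independent and have mean at least $1/4$. By Hoeffding's inequality, their sum over $U$ is at least $|U|/5\ge S/10$, except with probability $e^{-S/400}$. Therefore
$$
\sum_{y\in U}|P_{\rm src}(y|z)-P_{\rm src}(y|z')|\ge\frac\sigma{15}-\frac{2\sigma}{60}=\frac\sigma{30}.
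$$
Split $U$ by the sign of the difference, and let $T_{zz'}$ be the part with the larger total. A union bound over rows and pairs of rows proves the claim.

For (a), apply Theorem 2 with $\delta=1/(n+1)$. Taking also $L\ge S/\sigma$ gives $\theta=O(1/S)$, and hence $W=O(N/S)$.

For (b), all source probabilities lie in $[1/(2S),2/S]$. Theorem 3(b) gives the lower bound in the first row, and Theorem 3(a) with $\rho=4$ gives the other two. The three upper bounds follow, in order, from behavior cloning, from Theorem 2 with $W\le2N/S$ and $\delta=1/(n+1)$, and from Theorem 1(a). ∎
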